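# Solving Structured Support Vector Machines Exactly with LazyCut

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms such as LaRank train large margin classifiers with exponentially many classes, but their guarantees are approximate and deteriorate with the regularization parameter and the kernel values. We remove all dependence on the numerical data, at a quasi-polynomial price. Assume that labels are binary vectors of $m$ parts, that features and margins are affine in these vectors, and that an arg max routine accepts arbitrary part scores. For $n$ examples and $d$ features, the randomized LazyCut algorithm finds the exact solution with $(n+m+d)^{O(\log\min(m,\,d+1))}$ expected arg max calls, arithmetic operations, and calls to an exact solver for explicit quadratic programs. With an $\ell_1$ regularizer, recent algorithms for linear programming replace this solver, and training becomes strongly quasi-polynomial. So does linear programming with arbitrary side constraints over any 0/1 polytope given by an arg max routine.

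## 1. Introduction

A structured output problem is a multiclass problem with too many classes to list. The learner reaches the classes through a routine that returns the one with the highest score. One would like the cost of training to depend only on the dimensions of the problem and on the cost of this routine. Existing methods fall short of this goal in different ways.

**SVMstruct and LaRank** Tsochantaridis et al. (2005) and Bordes et al. (2007) bound the number of optimization steps independently of the number of classes. The LaRank bound is $\max\{2\nu^2nC/\tau^2,\ 2nC/(\kappa\tau)\}$. It grows with the regularization parameter $C$ and the kernel radius $\nu$, and it diverges when the tolerances $\kappa,\tau$ vanish.

**Ellipsoids** The ellipsoid method gives exact solutions (Grötschel et al., 1988), but its number of steps grows with the bit length of the data. Frank and Tardos (1987) remove this dependence for the objective of a combinatorial linear program. In a learning problem, however, the data appear in the constraints. The oracle algorithm of Dadush et al. (2022) depends on a condition number of these constraints.

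**Explicit Programs** Linear programs written out in full can now be solved in strongly polynomial time (OpenAI, 2026; see arXiv:2612.15390). This covers $\ell_1$ regularized training when the label polytope has a compact formulation, as in (Taskar et al., 2005). An efficient arg max does not imply such a formulation: matchings in general graphs have none (Rothvoss, 2017).

**Fixed Dimension** Parametric search handles implicit constraints without dependence on the data (Norton et al., 1992; Cohen & Megiddo, 1993). It needs access to the inner workings of the arg max routine, and its cost is exponential in the number $d$ of variables. For general label sets with $m$ parts, all the data-independent time bounds known to us are exponential in $\min(m,d)$.

**LazyCut** This paper obtains a quasi-polynomial bound for every set of binary labels whose arg max routine accepts arbitrary part scores.

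- LazyCut reduces exact training to quasi-polynomially many explicit problems of quasi-polynomial size. The bounds do not involve $C$, the kernel values, the margin, or the bit length of the data.
- For $\ell_1$ regularized machines, the explicit problems are linear programs. The total number of arithmetic operations is then quasi-polynomial.
- LazyCut optimizes a linear function over a 0/1 polytope in $\mathbb R^m$ with $d$ arbitrary side constraints in $m^{O(\log(d+1))}$ expected operations and arg max calls.

The recursion is that of Clarkson (1995), which draws a sample of the constraints and collects those that the sample's solution violates. Here both sets are exponentially large, and the arg max routine offers no way to sample labels uniformly. Our contribution is to add redundant random constraints near the boundary of every face of the label polytope. All the sets in the recursion then have short descriptions, and the few constraints that are ever examined can be generated on demand.

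Section 2 sets up the problem. Section 3 describes the algorithm and proves the main theorem. Section 4 derives the three claims above.

## 2. Structured Support Vector Machines

### 2.1. Partial Ranking

Each pattern $x_i$, $i=1\dots n$, has a finite set $Y_i$ of possible labels and a correct label $y_i\in Y_i$. Write $\delta\Phi_i(y)=\Phi(x_i,y_i)-\Phi(x_i,y)$. Let $\Delta_i(y)\ge0$ be the required margin, with $\Delta_i(y_i)=0$. For $C>0$, the training problem (Crammer & Singer, 2001; Tsochantaridis et al., 2005) is

$$
\min_{w,\ \xi\ge0}\ \tfrac12\langle w,w\rangle+C\sum_i\xi_i
\quad\text{subject to}\quad
\Delta_i(y)-\langle w,\delta\Phi_i(y)\rangle-\xi_i\le0\quad\forall i,\ \forall y\in Y_i.
\tag{1}
$$

### 2.2. Factorization

We assume that $Y_i\subseteq\{0,1\}^m$ with $m\ge2$, that $\Phi(x_i,y)=\sum_p y_p\,\phi_{ip}$, and that $\Delta_i$ is affine in $y$. An *arg max call* takes $i$ and any $\theta\in\mathbb Z^m$, and returns a maximizer of $\theta\cdot y$ over $Y_i$.

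The unit margins of LaRank fit this description. Append to $y$ a part that indicates whether $y\ne y_i$. The best label other than $y_i$ is found with $m$ calls, each of which uses a large weight to force a disagreement on one coordinate.

The margins, the parameter $C$, and the kernel values $\langle\phi_{ip},\phi_{i'p'}\rangle$ are given rational numbers. We write $d\ge1$ for the dimension of the feature space. With a kernel, we work in the span of the $\phi_{ip}$, so that $d\le nm$.

### 2.3. Restricted Programs

The algorithm handles a more general problem. Let $Y_1,\dots,Y_q\subseteq\{0,1\}^m$ be nonempty sets with arg max routines, and let $P_i$ be the convex hull of $Y_i$. Consider

$$
\min_{v\in\mathcal V}\ J(v)\quad\text{subject to}\quad \ell_i(v,y)\le0\quad\forall i,\ \forall y\in Y_i.
\tag{2}
$$

Here $D\ge1$, the set $\mathcal V\subseteq\mathbb R^D$ and the function $J$ are convex, and $\ell_i$ is affine in each of its two arguments.

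A *constraint* is a pair $(i,a)$ with $a$ a rational point of $P_i$. It stands for the inequality $\ell_i(v,a)\le0$, which is implied by those of (2). We omit $i$ when it is clear. The *restricted program* on a finite set $S$ of constraints minimizes $J$ over $\mathcal V$ subject to $S$ only.

We order points by the value of $J$ and break ties lexicographically. We make two assumptions.

- Program (2) is feasible, and every restricted program has a least feasible point $v_S$ in this order.
- A *restricted solver* takes an explicit list $S$. It returns $v_S$, in any representation, and the coefficients of the affine functions $\ell_i(v_S,\cdot)$, which are rational.

The *solution* of (2) is its least feasible point. The following fact is standard.

**Lemma 1** *Every finite set $X$ of constraints has a subset $B$ with $|B|\le D$ and $v_B=v_X$.*

**Proof** The points of $\mathcal V$ that strictly precede $v_X$ form a convex set. This set and the halfspaces defined by $X$ have no common point. By Helly's theorem, at most $D+1$ of these sets already have no common point. The first set is among them, because all the halfspaces contain $v_X$. The others define $B$. □

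## 3. Optimization Algorithm

If $q\ge2^m$, we test every binary vector for membership in every $Y_i$, with one arg max call each, and call the restricted solver once on at most $q^2$ constraints. From now on we assume $q<2^m$.

We rely on three published results.

- **Separation** (Grötschel et al., 1988, §6.4–6.5). For rational polytopes with a known bound on the encoding length of their vertices or facets, linear optimization and separation reduce to each other in polynomial time. With either oracle, one can decide whether the polytope has full dimension and, if so, find an inscribed ball of polynomial encoding length.
- **Volume** (Dyer et al., 1991). Given a membership oracle for a convex body, with inner and outer balls, one can estimate its volume within a factor $1\pm\zeta$ with probability $1-\zeta$. The time is polynomial in the input length and $1/\zeta$.
- **Decomposition** (Frank & Tardos, 1987, §3). Let $Z=2^{m^2+m}(4m)^m$. A strongly polynomial algorithm writes any $\theta\in\mathbb Q^m$ as $\sum_{t=1}^{T}\lambda_tz_t$, with $T\le m$, $\lambda_t>0$, and nonzero $z_t\in\mathbb Z^m$, such that

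$$
\|z_t\|_\infty\le Z,\qquad \lambda_{t+1}\|z_{t+1}\|_\infty\le\frac{\lambda_t}{4m}.
\tag{3}
$$

### 3.1. Elementary Step

The algorithm manipulates *cells*. A cell $c$ is a short description of a finite set $X(c)$ of constraints, and has a nonnegative integer *level*. The constraints of a level zero cell can be listed. A cell of positive level supports two operations, and both return a cell of lower level.

- $\mathrm{Core}(c)$ describes a subset of $X(c)$.
- $\mathrm{Cap}(c,v)$ is defined when $v$ satisfies all the constraints of $\mathrm{Core}(c)$. It describes a subset of $X(c)$ that contains every constraint of $X(c)$ violated by $v$.

For a list $L$ of cells, let $X(L)$ be the union of their constraint sets.

**Algorithm 1** Solve($L$):

```
1: if all cells of L have level zero then
2:     list X(L), call the restricted solver, and return its answer.
3: L' ← L with each cell c of positive level replaced by Core(c).
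4: v ← Solve(L').
5: repeat D times
6:     add Cap(c, v) to L' for each c in L of positive level.
7:     v ← Solve(L').
8: return v.
```

The next lemma is Clarkson's argument, stated for cells.

**Lemma 2** *Let $L$ contain $q$ cells of level at most $h$. Then Solve($L$) returns $v_{X(L)}$. It calls the restricted solver at most $(D+1)^h$ times, each time on at most $q(D+1)^h$ cells.*

**Proof** Each level of recursion makes $D+1$ calls and multiplies the length of the list by at most $D+1$. This gives the counts.

We prove correctness by induction on $h$. Let $X=X(L)$, and let $X_0\subseteq\dots\subseteq X_D\subseteq X$ be the successive values of $X(L')$. The recursive calls return $v_{X_t}$. This point satisfies the cores and the level zero cells of $L$. Hence the caps are defined, and $X_{t+1}$ contains every constraint of $X$ that $v_{X_t}$ violates.

Take $B$ from Lemma 1. Suppose $v_{X_t}$ satisfies $B$. Then it cannot precede $v_B=v_X$. It cannot follow $v_X$ either, since $X_t\subseteq X$. Thus $v_{X_t}=v_X$, and the same holds for all later sets. If $v_{X_t}$ violates $B$, then $X_{t+1}$ gains an element of $B$. If this happens $D$ times, then $B\subseteq X_D$. In all cases $v_{X_D}=v_X$. □

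It remains to represent program (2) with cells of level $O(\log m)$.

### 3.2. Random Constraints

Set

$$
W=(m+1)!,\qquad \Gamma=8mZW,\qquad \delta_j=\Gamma^{-j}.
$$

Let $\sigma=2^{h_0}$ be the least power of two such that

$$
2^\sigma\left(\frac{\delta_m}{2W}\right)^m\ge3m^2,
\tag{4}
$$

and let $h=h_0+1+\lfloor\log_2m\rfloor$. Since $\log\Gamma=O(m^2)$, we have $\sigma=O(m^4)$ and $h\le5\log_2m+O(1)$. The remaining parameters are

$$
Q=q(D+1)^{2h},\qquad \eta=\frac1{10Q},\qquad b=\sigma+\left\lceil\log_2\frac{20h_0m^2}{\eta}\right\rceil,
$$

$$
K=m^2+2m+h_0+h_0(bm+1)(m+1)+5.
$$

They depend only on $m$, $q$ and $D$.

**Faces** All faces considered are nonempty, and $P_i$ counts as a face of itself. We describe a face $G$ by a list of integer objectives to be maximized in succession. One arg max call on a suitably weighted sum then optimizes any further objective over $G$, with lexicographic tie breaking.

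Each face has a canonical *frame* of affinely independent vertices. Start with its lexicographically greatest vertex. Write the equations of the current affine hull in reduced echelon form, maximize and minimize each of them over $G$, and append the first answer that lies outside the hull. Stop when there is none. The resulting frame $y^0,\dots,y^j$, where $j=\dim G$, depends only on $G$ and determines $G$. In particular, each $P_i$ has at most $2^{m(m+1)}$ faces.

Let $o_G$ be the average of the frame. Choose the lexicographically first set of $j$ coordinates that determine the points of the affine hull of $G$. In these *local coordinates*, $G$ is a full dimensional 0/1 polytope in $\mathbb R^j$.

**Lemma 3** *Let $\dim G\ge1$.*

*(a) Every affine function $g$ that is nonnegative on $G$ satisfies $\max_Gg\le W\,g(o_G)$.*

*(b) In local coordinates, $G$ contains the cube of half-width $1/(2W)$ centered at $o_G$.*

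**Proof** Let $\beta_0,\dots,\beta_j$ be the barycentric coordinates with respect to the frame. At a vertex of $[0,1]^j$, each $\beta_p$ is a $j\times j$ determinant with entries in $\{-1,0,1\}$, divided by a nonzero integer. Hence $|\beta_p|\le m!$ on the whole unit cube. For $y\in G$ we get
$$g(y)=\sum_p\beta_p(y)g(y^p)\le m!\,(j+1)\,g(o_G),$$
which proves (a).

The linear part of $\beta_p$ has $\ell_1$ norm at most $2\,m!$. On the cube in (b), $\beta_p$ therefore differs from $1/(j+1)$ by at most $1/(m+1)$, and stays nonnegative. □

**Samples** For a face of dimension $j\ge1$, define the shrunken face
$$G^-=(1-\delta_j)G+\delta_jo_G.$$
Faces of higher dimension are shrunk much less. Let $\Omega_G$ be the set of points of $G^-$ whose local coordinates are multiples of $2^{-b}$. Since $G^-$ lies in the open unit cube, $|\Omega_G|\le2^{bj}$.

Give each point of each $\Omega_G$ an independent Poisson clock of rate $2^{-bj}$. Let $S_G(s)$ be the set of points whose clock rings by time $2^s$, and let $S_G=S_G(\sigma)$. When $G$ is a vertex, $S_G$ consists of that vertex. The *mass* of a region $R$ is

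$$
M_G(R,s)=2^{s-bj}\,|\Omega_G\cap R|.
$$

The probability that $R$ misses $S_G(s)$ is $\exp(-M_G(R,s))$.

**Lemma 4** *With probability at least $0.9$, the following hold for every face $G$ of every $P_i$ with $j=\dim G\ge1$.*

*(a) For every vertex $y$ of $G$, the sample $S_G$ meets $(1-2\delta_j)y+\delta_jo_G+\delta_jG$.*

*(b) For every $s\in\{1,\dots,\sigma\}$ and every region $R$ defined by at most $h_0$ strict affine inequalities, $M_G(R,s)\ge K$ implies that $R$ meets $S_G(s)$.*

**Proof** The set in (a) lies in $G^-$. By Lemma 3(b), it contains a cube of half-width $\delta_j/(2W)$. Because $b\ge\sigma$, inequality (4) shows that this half-width is at least $2^{-b}$. The cube therefore contains at least $(2^b\delta_j/(2W))^j$ grid points, and by (4) its mass for $s=\sigma$ is at least $3m^2$. There are at most $2^{m^2+3m}$ triples $(i,G,y)$. Hence (a) fails with probability at most $2^{m^2+3m}e^{-3m^2}<0.01$.

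Halfspaces have VC dimension at most $m+1$. By Sauer's lemma, a single inequality cuts out at most $2^{(bm+1)(m+1)}$ different subsets of $\Omega_G$. Statement (b) thus concerns at most $2^{K-5}$ choices of $(i,G,s,\Omega_G\cap R)$. Each fails with probability at most $e^{-K}$, for a total below $1/32$. □

Section 3.3 assumes that this event holds. Section 3.4 shows how to avoid generating the samples in full.

### 3.3. Cell Selection Strategies

We use two kinds of cells. *Face cells* halve a range of dimensions. *Sample cells* halve the logarithm of a number of points. The empty set and single vertices are cells of level zero.

**Sample cells** A sample cell $(G,R,s)$ of level $r\le h_0$ represents $R\cap S_G(s)$. We require that $R$ be defined by at most $h_0-r$ strict affine inequalities, and that

$$
2^r\le s\le\sigma,\qquad M_G(R,s)\le K\,2^{2^r}.
\tag{5}
$$

The whole sample $S_G$ is a sample cell of level $h_0$, since its mass is at most $2^\sigma$. For $r\ge1$ and $\ell=\ell_i(v,\cdot)$, define

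$$
\mathrm{Core}=(G,\ R,\ s-2^{r-1}),\qquad \mathrm{Cap}=(G,\ R\cap\{\ell>0\},\ s).
$$

The core satisfies (5) at level $r-1$, because the mass is divided by $2^{2^{r-1}}$. The cap consists exactly of the violated constraints. When $v$ satisfies the core, the region $R\cap\{\ell>0\}$ misses $S_G(s-2^{r-1})$. By Lemma 4(b), its mass for the parameter $s-2^{r-1}$ is below $K$. Its mass for the parameter $s$ is then below $K2^{2^{r-1}}$. So the cap also satisfies (5) at level $r-1$.

**Face cells** For a face $F$ and $0\le k\le\dim F$, the cell $(F,k)$ represents

$$
X(F,k)=\bigcup\{\,S_G:\ G\text{ is a face of }F,\ \dim G\ge k\,\}.
$$

Its *width* is $\omega=\dim F-k$. A cell of width zero is just $S_F$, and we treat it as a sample cell or a single vertex. A cell of width $\omega\ge1$ has level $h_0+1+\lfloor\log_2\omega\rfloor$.

Put $k'=k+\lceil\omega/2\rceil$. The core is $(F,k')$, which has width $\lfloor\omega/2\rfloor$. To construct the cap, we show that all the remaining violations lie in a single face of dimension less than $k'$.

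**Lemma 5** *Let $F$ be a face and $\ell$ a rational affine function. With $m^{O(1)}$ operations and arg max calls, one can find a vertex $y^*$ that maximizes $\ell$ on $F$. Let $g=\ell(y^*)-\ell$. Given $\rho>0$, one can also find, at the same cost, a face $F'$ of $F$ that contains $y^*$ and satisfies*

$$
g\ge\rho\ \text{ on the vertices of }F\text{ outside }F',\qquad g\le3mZ\rho\ \text{ on }F'.
$$

**Proof** Decompose the linear part of $\ell$ as in (3). Let $F_0=F$, and let $F_t$ be the face of $F_{t-1}$ that maximizes $z_t$. Take a vertex $y^*$ of $F_T$. The function $g$ vanishes on $F_T$.

By (3), $\lambda_{t+1}\le\lambda_t/(4m)$, and every binary vector $y$ satisfies

$$
\Big|\sum_{u>t}\lambda_u\,z_u\cdot(y^*-y)\Big|\le\frac14\sum_{u\ge t}\lambda_u\le\frac{\lambda_t}2.
$$

Let $y$ be a vertex of $F_{t-1}$ outside $F_t$. Then $z_u\cdot(y^*-y)=0$ for $u<t$, and $z_t\cdot(y^*-y)$ is an integer between $1$ and $mZ$. Therefore

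$$
\lambda_t/2\ \le\ g(y)\ \le\ (mZ+1/2)\,\lambda_t.
$$

In particular, $y^*$ is a maximizer. Let $t^*$ be the number of indices with $\lambda_t\ge2\rho$. Since the $\lambda_t$ decrease, $F'=F_{t^*}$ has the required properties. □

**Lemma 6** *Let $1\le k'\le\dim F$, and suppose that $\ell\le0$ on $X(F,k')$ and that $\Lambda=\max_F\ell>0$. Apply Lemma 5 with $\rho=W\Lambda/\delta_{k'-1}$. Then $\dim F'<k'$, and $\ell\le0$ on $S_G$ for every face $G$ of $F$ that is not contained in $F'$.*

**Proof** Note that $\ell(a)>0$ if and only if $g(a)<\Lambda$.

Suppose $j=\dim F'\ge k'$. Lemma 4(a) gives a point $a\in S_{F'}$ in $(1-2\delta_j)y^*+\delta_jo_{F'}+\delta_jF'$. Since $g(y^*)=0$,

$$
g(a)\le2\delta_j\cdot3mZ\rho\le\frac{6mZW}{\Gamma}\,\Lambda<\Lambda.
$$

But $a\in X(F,k')$, which contradicts the hypothesis. Hence $\dim F'<k'$.

Now let $G\not\subseteq F'$ have dimension $j$. If $j\ge k'$, the claim is part of the hypothesis. Otherwise, $G$ has a vertex outside $F'$, so $\max_Gg\ge\rho$. For $j=0$ this already gives $g\ge\Lambda$ on $S_G$. For $j\ge1$, every $a\in S_G$ lies in $G^-$, and Lemma 3(a) gives

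$$
g(a)\ge\delta_j\,g(o_G)\ge\frac{\delta_{k'-1}\,\rho}{W}=\Lambda.\qquad\square
$$

The cap of $(F,k)$ is therefore $(F',k)$. It is empty when $\Lambda\le0$ or $\dim F'<k$. Its width is at most $\lceil\omega/2\rceil-1\le\lfloor\omega/2\rfloor$. Both the core and the cap have lower level than $(F,k)$, as required.

### 3.4. Lazy Sampling

Neither Core nor Cap looks at the samples. The algorithm reads the clocks only when it lists a sample cell of level zero, and by (5) such a cell has mass at most $2K$.

We can thus generate the clocks on demand. Maddison et al. (2014) reveal a random process in a similar way for a different purpose. For each face, identified by its frame, we record the regions $R\times[0,2^s]$ listed so far and the rings found in them.

**Algorithm 2** List($G,R,s$):

```
1: Draw fresh rings for the points of Ω_G ∩ R up to time 2^s.
2: Discard those that fall in a region already recorded for G.
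3: Record the others, and record the region R × [0, 2^s].
4: Return the locations of all recorded rings in R × [0, 2^s].
```

The only relevant information about a ring time is which of the intervals $[0,2],(2,4],(4,8],\dots$ contains it. The ring counts for each face, grid point and interval are independent Poisson variables. Algorithm 2 draws each count when it is first read and never changes it. If line 1 is exact, the run therefore has the same distribution as if all the clocks had been drawn in advance.

**Lemma 7** *If $M_G(R,s)\le2K$, line 1 can be simulated within total variation distance $\eta$, using a number of operations and arg max calls polynomial in $m$, $b$, $K$ and $1/\eta$.*

**Proof** Work in local coordinates and put $\varepsilon=2^{-b}$. Let $A_0=G^-\cap R$. Let $A_1$ be the union of the cubes $a+[0,\varepsilon)^j$ over the grid points $a\in A_0$. Line 1 amounts to drawing a Poisson process of unit intensity on $A_1\times[0,2^s]$ and rounding the locations down to the grid. We replace $A_1$ by a polytope whose encoding length does not depend on the data.

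The symmetric difference $A_0\triangle A_1$ lies between the erosion and the dilation of the convex set $A_0$ by $[-\varepsilon,\varepsilon]^j$. Perform these two operations one axis at a time. Each of the $2j$ steps changes the length of every chord along that axis by at most $2\varepsilon$. The projections have measure at most $(1+2\varepsilon)^m\le2$. Hence $\mathrm{vol}(A_0\triangle A_1)\le8m\varepsilon$.

Next consider an inequality $\ell>0$ that defines $R$. If $\ell$ is identically zero, there is nothing to draw. Otherwise scale $\ell$ so that its largest coefficient, counting the constant term, has absolute value one. Round the coefficients to multiples of $\varepsilon$ by bisection. This changes $\ell$ by at most $(m+1)\varepsilon$ on the unit cube.

If all the linear coefficients are smaller than $1/(2m)$ in absolute value, then $|\ell|\ge1/2$ on the cube and no sign changes. Otherwise, the slab $|\ell|\le(m+1)\varepsilon$ meets the cube in volume at most $4m(m+1)\varepsilon$. Let $A_2$ be the subset of $G^-$ where all the rounded functions are nonnegative. Then

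$$
\mathrm{vol}(A_1\triangle A_2)\le8m\varepsilon+4h_0m(m+1)\varepsilon\le10h_0m^2\varepsilon.
$$

The Poisson processes on $A_1\times[0,2^s]$ and $A_2\times[0,2^s]$ can thus be coupled to agree, except with probability $10h_0m^22^{\sigma-b}\le\eta/2$.

The polytope $A_2$ has facets of encoding length polynomial in $m$ and $b$, and the arg max routine provides a separation oracle for it. We can decide whether its volume is zero, and otherwise estimate it. The same holds for its intersections with dyadic boxes.

The number of rings is a Poisson variable with mean $2^s\,\mathrm{vol}(A_2)\le2K+1$. We draw it using the estimated mean and truncate it at $\lceil8(2K+1)/\eta\rceil$. By Markov's inequality, truncating the exact variable costs at most $\eta/8$. For each ring, we draw the $jb$ leading bits of its location one at a time, with probabilities proportional to the estimated volumes of the two halves (Jerrum et al., 1986). Its time interval is drawn with fair coins. There are polynomially many random choices, so an inverse polynomial accuracy $\zeta$ keeps their total error below $\eta/4$. □

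### 3.5. Correctness and Complexity

The complete algorithm checks its answer before returning it. In addition, it discards any generated point that lies outside $P_i$, and it abandons a trial if a cap computation gives $\dim F'\ge k'$.

**Algorithm 3** LazyCut:

```
1: loop
2:     Erase all records.
3:     v ← Solve({ (P_1, 0), ..., (P_q, 0) }).
4:     Compute the maximum of ℓ_i(v, ·) on each P_i (Lemma 5).
5:     if none of them is positive then
6:         return v and the last list S given to the restricted solver.
```

**Theorem** *Under the assumptions of Section 2.3, LazyCut terminates with probability one. It returns the exact solution of (2) in the form $v_S$, together with the explicit set $S$. The expected number of calls to the restricted solver is at most*

$$
(D+1)^{5\log_2m+O(1)}.
$$

*The number of constraints in each call, the expected number of arg max calls, and the expected number of other operations are at most*

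$$
q^{O(1)}\,(D+1)^{O(\log m)}.
$$

*The implied constants are absolute.*

**Proof** Every constraint given to the solver is implied by those of (2). So $v_S$ is the least feasible point of a relaxation of (2). If it passes the test of line 5, it is feasible for (2), and is therefore the solution.

The initial cells have level at most $h$, and levels decrease in every trial that is not abandoned. By the counts in Lemma 2, a trial makes at most $(D+1)^h$ solver calls, lists at most $Q$ cells, and performs $O(Q)$ Core and Cap operations. The truncation in Lemma 7 bounds the cost of each listing even if its mass condition fails. Each new ring is compared with at most $Q$ recorded regions. The cost of a trial is thus polynomial in $Q$, $m$, $b$ and $K$, which gives the stated bound.

Consider an ideal trial with exact clocks. With probability at least $0.9$, the event of Lemma 4 holds. Section 3.3 then shows that all the cell operations are valid and that every listed sample cell has mass at most $2K$. By Lemma 2, the trial returns $v_X$ for $X=\bigcup_iX(P_i,0)$. This set contains every label, as a face of dimension zero, and its other constraints are redundant. The ideal trial therefore succeeds.

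By Lemma 7, the actual trial can be coupled with the ideal one for as long as the mass condition holds. The probability of a disagreement is at most $Q\eta=0.1$. Each actual trial succeeds with probability at least $0.8$, so the expected number of trials is less than two. □

The bound does not conceal a growth of the numbers involved. The points given to the solver have encoding length polynomial in $m$ and $b$. The arguments of the arg max calls have length within the second bound of the theorem. All the other data-dependent numbers come from a single solver answer, by the Frank–Tardos algorithm, by changes of coordinates and scaling, or by evaluation at such points.

## 4. Applications

Write $N=n+m+d$ and $\mu=\min(m,d+1)$.

### 4.1. Kernel Machines

**Corollary 1** *Under the assumptions of Section 2.2, problem (1) can be solved exactly with $N^{O(\log\mu)}$ expected arg max calls, arithmetic operations, and calls to an exact solver for explicit convex quadratic programs with $N^{O(\log\mu)}$ variables and constraints.*

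**Proof** Problem (1) has the form (2) with $v=(w,\xi)$, $q=n$ and $D=n+d$. Each restricted program has a unique solution. Its dual is

$$
\max_{\alpha\ge0}\ \sum_{(i,a)\in S}\alpha_i^a\,\Delta_i(a)-\frac12\Big\|\sum_{(i,a)\in S}\alpha_i^a\,\delta\Phi_i(a)\Big\|^2
\quad\text{subject to}\quad\sum_a\alpha_i^a\le C\quad\forall i.
$$

This is an explicit convex quadratic program with rational coefficients. A rational solution gives $w=\sum\alpha_i^a\,\delta\Phi_i(a)$. The slacks and the coefficients of $\ell_i(v_S,\cdot)$ follow from the kernel values. The theorem gives the bound $N^{O(\log m)}$.

We can also use a single slack variable (Joachims et al., 2009). For each element of $Y_1\times\dots\times Y_n\subseteq\{0,1\}^{nm}$, sum the corresponding $n$ constraints and replace $\sum_i\xi_i$ by one variable. This leaves the optimal $w$ unchanged. An arg max over the product costs $n$ calls. Now $q=1$ and $D=d+1$, and the bound is $(d+2)^{O(\log nm)}=N^{O(\log(d+1))}$. We use the better of the two formulations. □

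### 4.2. Linear Machines

The remaining corollaries use one more cited result: explicit linear programs can be solved exactly in strongly polynomial time (OpenAI, 2026; arXiv:2612.15390). A randomized algorithm with polynomial expected cost is enough for our purposes.

**Corollary 2** *Under the assumptions of Section 2.2, let the $\phi_{ip}\in\mathbb Q^d$ be given explicitly, and replace $\frac12\langle w,w\rangle$ by $\|w\|_1$ in (1). This problem can be solved exactly with $N^{O(\log\mu)}$ expected arg max calls and arithmetic operations in total.*

**Proof** Use the two formulations of Corollary 1. The objective has compact sublevel sets on $\mathcal V$, so $v_S$ exists. It is computed with $D+1$ explicit linear programs: one for the objective, and one for each coordinate to break ties. □

An exact solution also inherits the leave-one-out guarantee of support vector machines. Daniely and Shalev-Shwartz (2014) used sample compression in the same spirit to obtain rates independent of the number of classes. Diakonikolas et al. (2023) gave an improper strongly polynomial learner for two classes. The next corollary handles exponentially many classes and returns a linear predictor.

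**Corollary 3** *Let the examples be independent and identically distributed, factorized as in Section 2.2 with explicit rational features. Suppose that some weight vector almost surely makes the correct label the unique maximizer. With $n^{O(1)}(d+1)^{O(\log m)}$ expected arg max calls and arithmetic operations, one can compute from $n$ examples a weight vector whose expected test error is at most $d/(n+1)$.*

**Proof** Minimize $\|w\|_1$ subject to unit margins and no slack. The constraints are finite in number, so a multiple of the separating vector is feasible. The theorem applies with $q=n$ and $D=d$.

Consider this program on $n+1$ examples. By Lemma 1, its solution is determined by at most $d$ constraints, which involve at most $d$ examples. Removing any other example leaves the solution unchanged, and this solution classifies the removed example correctly. Exchangeability gives the bound. □

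### 4.3. Linear Programs with Side Constraints

**Corollary 4** *Let $P$ be the convex hull of a nonempty set $Y\subseteq\{0,1\}^m$ with an arg max routine. Given rational $f$, $A$ and $u$, where $A$ has $d\ge1$ rows, one can solve*

$$
\max\{\,f\cdot x:\ x\in P,\ Ax\le u\,\}
$$

*exactly, or detect infeasibility, with $m^{O(\log(d+1))}$ expected arg max calls and arithmetic operations.*

**Proof** We apply the theorem twice, with $v=(\pi,t)$, $J=t$, $q=1$ and $D=d+1$. In both cases, the restricted programs are feasible linear programs whose variables are all bounded below. Hence $v_S$ exists and is computed as in Corollary 2.

First let $\pi$ range over the probability simplex, let $t\ge-1$, and take $\ell(v,a)=\pi\cdot(u-Aa)-t$. By the minimax theorem, the optimal value is

$$
\max\Big\{-1,\ \max_{x\in P}\min_p\,(u-Ax)_p\Big\}.
$$

It is negative exactly when the problem is infeasible. Otherwise, the returned set $S$ is nonempty and gives the same value with $\mathrm{conv}\,S$ in place of $P$. An explicit linear program over $\mathrm{conv}\,S$ then yields a feasible point $x_0$.

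Next take $\ell(v,a)=f\cdot a+\pi\cdot(u-Aa)-t$ and $\mathcal V=\{v:\pi\ge0,\ \ell(v,x_0)\le0\}$. By linear programming duality, the value of the restricted program on $S$ is the maximum of $f\cdot x$ over the feasible points of $\mathrm{conv}(S\cup\{x_0\})$. For the returned set $S$, this equals the maximum over the feasible points of $P$. One more explicit linear program finds a maximizer. □

This applies, for instance, to the matching polytope of a general graph and to the common independent sets of two matroids, with arbitrary side constraints.

## 5. Conclusion

The analysis of LaRank removes the number of classes from the cost of approximate training. For labels made of binary parts and an unrestricted arg max routine, LazyCut shows that exact training can also be freed from the numerical data, with an exponent that is only logarithmic in the number of parts or features.

The bound is quasi-polynomial rather than polynomial, and the algorithm is not intended for practical use. For the quadratic regularizer, our result is a reduction to explicit quadratic programming, whose cost we do not bound. Whether the reduction can be made polynomial remains open.

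## References

Bordes, A., Bottou, L., Gallinari, P., & Weston, J. (2007). Solving multiclass support vector machines with LaRank. *International Conference on Machine Learning*.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, *42*, 488–499.

Cohen, E., & Megiddo, N. (1993). Maximizing concave functions in fixed dimension. In *Complexity in numerical optimization*. World Scientific.

Crammer, K., & Singer, Y. (2001). On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, *2*, 265–292.

Dadush, D., Végh, L. A., & Zambelli, G. (2022). On finding exact solutions of linear programs in the oracle model. *Symposium on Discrete Algorithms*. See also arXiv:2606.11820.

Daniely, A., & Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *Conference on Learning Theory*. arXiv:1405.2420.

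Diakonikolas, I., Tzamos, C., & Kane, D. M. (2023). A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *Symposium on Theory of Computing*. arXiv:2212.03008.

Dyer, M., Frieze, A., & Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, *38*, 1–17.

Frank, A., & Tardos, É. (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, *7*, 49–65.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Jerrum, M. R., Valiant, L. G., & Vazirani, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, *43*, 169–188.

Joachims, T., Finley, T., & Yu, C.-N. J. (2009). Cutting-plane training of structural SVMs. *Machine Learning*, *77*, 27–59.

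Maddison, C. J., Tarlow, D., & Minka, T. (2014). A\* sampling. *Advances in Neural Information Processing Systems*.

Norton, C. H., Plotkin, S. A., & Tardos, É. (1992). Using separation algorithms in fixed dimension. *Journal of Algorithms*, *13*, 79–98.

OpenAI (2026). Work resolving Smale's ninth problem, as described in Section 1.2 of arXiv:2612.15390.

Rothvoss, T. (2017). The matching polytope has exponential extension complexity. *Journal of the ACM*, *64*(6).

*Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations* (2026). arXiv:2612.15390.

Taskar, B., Chatalbashev, V., Koller, D., & Guestrin, C. (2005). Learning structured prediction models: a large margin approach. *International Conference on Machine Learning*, 896–903.

Tsochantaridis, I., Joachims, T., Hofmann, T., & Altun, Y. (2005). Large margin methods for structured and interdependent output variables. *Journal of Machine Learning Research*, *6*, 1453–1484.
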